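# INDEX-BASED POLICIES FOR BAYESIAN BANDITS ON PARALLEL MACHINES: BOUNDED AND VANISHING LOSS

Claude

*Autonomous unpublished manuscript*

We consider Bayesian multi-armed bandits with discount rate $\alpha$, in which $M$ of $B$ independent bandits are sampled at each epoch and $2\le M<B$ are fixed. Observations lie in $[0,1]$, and the priors are arbitrary except that each unknown mean has a bounded density. We show that an explicit policy built from Gittins indices and sample means comes within a constant of the Bayes optimal reward, uniformly as $\alpha\to0$. The policy learns which $M-1$ bandits should have machines of their own and then makes a permanent allocation. If it is preceded by $h\le\alpha^{-1/2}$ steps of dynamic programming, the loss falls to $O(h^{-1/7})$. The optimal reward is shown to equal an alternating sum of single machine optimal rewards, less a constant which we characterize, plus $o(1)$. In contrast, for Bernoulli bandits with uniform priors, sampling the $M$ bandits of largest Gittins index loses at least a constant multiple of $\log(1/\alpha)$.

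*Key words and phrases.* Bayes optimal policy, Gittins index, multi-armed bandit problem, multiple plays, parallel machines, suboptimality bound.

**1. Introduction.** The index theorem of Gittins and Jones (1974) solves the discounted problem of sampling sequentially from populations of unknown quality, provided that only one population is sampled at a time. When several machines sample in parallel, choosing the largest indices is optimal only under special conditions; see Pandelis and Teneketzis (1999). It is natural to ask how much of the parallel problem the single machine theory can nevertheless solve.

Glazebrook and Wilkinson (2000) gave a sharp answer for bandits which are finite irreducible Markov chains. They assign $M-1$ suitably chosen bandits to machines of their own at time zero and run a Gittins index policy for the others on the last machine. The loss is $O(\alpha)$, where $\alpha$ is the discount rate. Dunn and Glazebrook (2004) study such allocations on machines of different speeds. Irreducibility, however, means that the long run reward rate of every bandit is known in advance. Glazebrook and Wilkinson name the Bayesian Bernoulli problem as a motivating example, but reach it only through irreducible finite state approximations. In the Bernoulli problem itself, with uniform priors, any allocation made at time zero may put the two best bandits on one machine, and so loses an amount of order $1/\alpha$.

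The guarantees available for parallel machines when the rates must be learned are much coarser. Farias and Madan (2011) and Guha and Munagala (2013) obtain constant fractions of the Bayes optimal reward. Anantharam, Varaiya and Walrand (1987) determine the leading term of the frequentist regret over a horizon $T$. Komiyama, Honda and Nakagawa (2015) attain that term by Thompson sampling, with a remainder $O((\log T)^{2/3})$. For one machine and regular priors, the Bayes regret is of order $(\log T)^2$ [Lai (1987)]. We know of no earlier result which, for parallel machines and continuous priors, determines the optimal reward or approaches it by an index-based policy to within a bounded error.

The present paper does both, and then removes the bounded error. We assume throughout that the bandits are independent, that observations lie in $[0,1]$ and that the unknown means have bounded prior densities. Constants may depend on the density bound and on the number of bandits. Section 2 develops the tools. In Section 3 we show that the allocation of Glazebrook and Wilkinson, if made after a suitable sequence of tests, has a loss which is bounded as $\alpha\to0$. In Section 4 we show that the remaining loss belongs to the first few decisions. For any $\epsilon>0$ and all small $\alpha$, a dynamic program whose horizon depends on $\epsilon$ but not on $\alpha$ reduces it below $\epsilon$. This also determines the optimal reward up to $o(1)$. For three bandits on two machines the result reads

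$$R^{OPT}=V(\{1,2\})+V(\{1,3\})+V(\{2,3\})-V(\{1,2,3\})-c+o(1),$$

where $V(I)$ is the optimal reward from the bandits in $I$ on a single machine and $c$ is the finite value of an undiscounted problem. In Section 5 we show that the Gittins index policy itself has unbounded loss, even for Bernoulli bandits with uniform priors.

**2. The model and preliminary results.** There are $B$ bandits and $M$ machines, with $2\le M<B$. Bandit $b$ has an unknown distribution $F_b$ on $[0,1]$, with mean $\theta_b$. The $F_b$ are independent under the prior. Given the $F_b$, all observations are independent, and those from bandit $b$ have law $F_b$. At each epoch $t=0,1,\ldots$ a policy uses the history $\mathcal H_t$ to choose a set $A_t$ of $M$ bandits. It *plays* each of them once and receives the observations as rewards.

The state $x_b$ of bandit $b$ is the posterior law of $F_b$, and $r_b=r(x_b)$ is the posterior mean of $\theta_b$. The $F_b$ remain independent under the posterior. We write $\mathbf X(t)$ for the state of the system, $\mathbf k$ for its initial state and $E_{\mathbf x}$ for posterior expectation in state $\mathbf x$. Let $0<\alpha\le1/4$ and put

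$$\beta=e^{-\alpha},\qquad \eta=1-\beta\in[\alpha/2,\alpha],\qquad L=\log(1/\eta)>1 .$$

The reward of policy $\pi$ and the optimal reward are

$$R^\pi(\mathbf k)=E_\pi\sum_{t\ge0}\beta^t\sum_{b\in A_t}r\{X_b(t)\},\qquad R^{OPT}(\mathbf k)=\sup_\pi R^\pi(\mathbf k). \tag{1}$$

Glazebrook and Wilkinson multiply all rewards by $\eta/\alpha$, a factor which tends to 1. Our only further assumption is that

$$\text{under } \mathbf k,\ \text{each }\theta_b\text{ has a density bounded by }K. \tag{2}$$

This covers Bernoulli bandits with beta priors whose parameters are at least 1. The letter $C$ denotes a positive constant depending only on $B$ and $K$, which may change from line to line. Assumption (2) is not needed in the rest of this section.

We use the inequality of Hoeffding (1963): the average of $n$ independent observations in $[0,1]$ differs from its mean by more than $s$ with probability at most $2e^{-2ns^2}$.

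Consider first one bandit in state $x$, and let $X'$ be its state after one play. Following Whittle (1980), allow retirement on a reward of $m$ per epoch, and define the normalized value

$$v(x,m)=\sup_\tau E_x\{(1-\beta^\tau)\theta+\beta^\tau m\}, \tag{3}$$

where $\tau$ ranges over stopping times with values in $\{0,1,\ldots,\infty\}$. The optimality equation is

$$v(x,m)=\max\{m,\ \eta r(x)+\beta Ev(X',m)\}. \tag{4}$$

The function $v(x,\cdot)$ is convex, equals $r(x)$ for $m\le0$ and equals $m$ for $m\ge1$. Its right derivative is therefore the distribution function of a random variable $\kappa=\kappa(x)$ in $[0,1]$, and

$$v(x,m)=E\max(\kappa,m),\qquad E\kappa=r(x). \tag{5}$$

The *Gittins index* is $G=G(x)=\min\{m:v(x,m)=m\}$, so that $\kappa\le G$. Let $\kappa'$ be obtained by drawing $X'$ and then $\kappa(X')$. For $m<G$ the second term in (4) is the maximum. Differentiating on this range shows that

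$$\kappa\ \text{is distributed as } G \text{ with probability }\eta\text{ and as }\min(G,\kappa')\text{ with probability }\beta, \tag{6}$$

and letting $m\uparrow G$ gives

$$\eta\{G-r(x)\}=\beta E(\kappa'-G)^+ . \tag{7}$$

The variable $\kappa$ is the prevailing charge of Weber (1992) at an independent geometric time. Similar surrogate values are used by Kleinberg, Waggoner and Weyl (2016) and by Gupta, Jiang, Scully and Singla (2019) to bound the values of search problems.

For $\mathbf z\in[0,1]^B$ write $z_{(1)}\ge\cdots\ge z_{(B)}$ for the ordered coordinates, and put

$$S(\mathbf z)=z_{(1)}+\cdots+z_{(M)}=\int_0^1\min\big(M,\#\{b:z_b>y\}\big)\,dy. \tag{8}$$

Given $\mathbf x$, we take the variables $\kappa_b=\kappa(x_b)$, $\kappa_b'$ and $\theta_b$, $1\le b\le B$, to be mutually independent. Define

$$W(\mathbf x)=\eta^{-1}ES(\boldsymbol\kappa),\qquad \Gamma(\mathbf x,A)=W(\mathbf x)-\sum_{b\in A}r_b-\beta EW(\mathbf X'), \tag{9}$$

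where $|A|=M$ and $\mathbf X'$ is the state after the bandits in $A$ are played. Since $W$ is bounded, summation gives

$$W(\mathbf k)-R^\pi(\mathbf k)=E_\pi\sum_{t\ge0}\beta^t\,\Gamma\{\mathbf X(t),A_t\}. \tag{10}$$

Part (ii) of the next lemma is the formula of Whittle (1980). For its use as an upper bound in other single machine problems, see Brown and Smith (2013).

LEMMA 1. (i) *$\Gamma\ge0$, and hence $R^{OPT}\le W$.*

(ii) *On a single machine, a Gittins index policy for a nonempty set $I$ of bandits earns the optimal reward $V(I)=\eta^{-1}E\max_{b\in I}\kappa_b$.*

PROOF. Let $Z_b=\kappa_b'$ for $b\in A$ and $Z_b=\kappa_b$ otherwise, and let $U_b=\min(Z_b,G_b)$. Then

$$\eta EW(\mathbf X')=ES(\mathbf Z)\le ES(\mathbf U)+\sum_{b\in A}E(\kappa_b'-G_b)^+. \tag{11}$$

Fix $\mathbf U$. For $I\subseteq A$, let $f(I)$ be the value of $S$ when $U_b$ is raised to $G_b$ for each $b\in I$. By (8), $f$ is submodular.

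Let $I$ contain each member of $A$ independently with probability $\eta$, and add its members in numerical order. The increment in $f$ due to any member is at least what it would be if all its predecessors in $A$ were present. Hence $Ef(I)\ge\beta f(\emptyset)+\eta f(A)$, as in Feige, Mirrokni and Vondrák (2011). Also $f(A)\ge\sum_{b\in A}G_b$. By (6), it follows that

$$\eta W(\mathbf x)\ge\beta ES(\mathbf U)+\eta\sum_{b\in A}G_b. \tag{12}$$

Together with (7) and (11), this gives $\Gamma\ge0$.

The argument applies also to one machine. In that case, if $A$ consists of a bandit of largest index, (11) and (12) are equalities. Thus $\Gamma=0$ under a Gittins index policy, and (ii) follows from (10). □

When $\alpha$ is small, the law of $\kappa$ is close to the posterior law of $\theta$.

LEMMA 2. *For every state $x$ and real $m$,*

$$0\le E_x(\theta-m)^+-E(\kappa-m)^+\le C\eta L\,E_x\frac1{|\theta-m|+\sqrt\eta}\le C\sqrt\eta\,L, \tag{13}$$

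$$|E(\kappa-m)^+-E(\kappa'-m)^+|\le\eta. \tag{14}$$

*Moreover, $E(m-\kappa)^+\le E_x(m-\theta)^+$ and $E(\kappa'-m)^+\le E_x(\theta-m)^+$.*

PROOF. The variables $\theta,\kappa,\kappa'$ lie in $[0,1]$ and have the same mean, so we may assume $m\in[0,1]$. By (3), $v(x,m)\le E_x\max(\theta,m)$. This is the first inequality in (13). The two final assertions follow from it, by equality of means and by averaging over $X'$, respectively. Since $m\le Ev(X',m)\le1$, (14) follows from (4).

For the upper bound in (13), let $\bar Y_n$ be the average of the next $n$ observations and let $s_n=\{n^{-1}\log(2n/\eta)\}^{1/2}$. In (3), take $\tau$ to be the first $n\ge1$ with $\bar Y_n+s_n<m$. Outside an event of probability at most $\eta^2$ we have $|\bar Y_n-\theta|\le s_n$ for all $n$. Suppose this holds.

If $\theta\ge m$, then $\tau=\infty$ and nothing is lost relative to $\max(\theta,m)$. If $g=m-\theta>0$, the loss is $g(1-\beta^\tau)\le g\min(1,\eta\tau)$, and $\tau$ is at most the first $n$ with $2s_n<g$. For $g\ge\sqrt\eta$ this gives $\tau\le CL/g^2$. For $g<\sqrt\eta$ we bound the loss by $g$. In either case it is at most $C\eta L/(g+\sqrt\eta)$. The exceptional event contributes at most $\eta^2$, which can be absorbed in the constant. □

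We can now describe $\Gamma$. Put

$$\Phi_A(\mathbf z)=\sum_{a\notin A}(z_a-z_{(M)})^+$$

and

$$\delta(x,m)=\eta^{-1}\{v(x,m)-\eta r(x)-\beta Ev(X',m)\}=\big\{m-r(x)-\beta\eta^{-1}E(\kappa'-m)^+\big\}^+. \tag{15}$$

The second equality follows from (4). The function $\delta(x,\cdot)$ is nondecreasing, vanishes for $m\le G(x)$ and is at most $\{m-r(x)\}^+$.

For $b\in A$, let $m_b$ be the $M$th largest of the following $B-1$ variables: $\kappa_a'$ for $a\in A$ with $a<b$, and $\kappa_a$ for all other $a\ne b$.

LEMMA 3. *For all $\mathbf x$ and $A$,*

$$\Big|\Gamma(\mathbf x,A)-E\Phi_A(\boldsymbol\kappa)-\sum_{b\in A}E\delta(x_b,m_b)\Big|\le C\eta, \tag{16}$$

$$|E\Phi_A(\boldsymbol\kappa)-E_{\mathbf x}\Phi_A(\boldsymbol\theta)|\le C\sqrt\eta\,L. \tag{17}$$

PROOF. If $m$ is the $M$th largest coordinate other than $z_b$, then $S(\mathbf z)$ is $\max(z_b,m)$ plus a function of the other coordinates. Replace $\kappa_b$ by $\kappa_b'$ for each $b\in A$ in numerical order. By (5) and (15), the replacement at $b$ reduces the expectation of $S$ by

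$$\eta\{r_b-E\max(\kappa_b',m_b)+E\delta(x_b,m_b)\}.$$

Summing over $b$, with $\mathbf Z$ as in (11), we obtain

$$\Gamma(\mathbf x,A)=ES(\mathbf Z)-\sum_{b\in A}E\max(\kappa_b',m_b)+\sum_{b\in A}E\delta(x_b,m_b). \tag{18}$$

With $m$ as above we have $\max(z_b,m)=\max(z_b,z_{(M)})$, and

$$S(\mathbf z)-\sum_{b\in A}\max(z_b,z_{(M)})=\Phi_A(\mathbf z).$$

Regard any of $S$, $\max(z_b,z_{(M)})$ and $\Phi_A$ as a function of a single coordinate $z\in[0,1]$. It is a constant plus a linear combination of functions $(z-y)^+$, and the absolute values of the coefficients sum to at most $C$. By Lemma 2, exchanging one $\kappa_a'$ for $\kappa_a$ therefore changes its expectation by at most $C\eta$. Exchanging one $\kappa_a$ for $\theta_a$ changes it by at most $C\sqrt\eta L$. The first fact, applied to the first two terms on the right of (18), gives (16). The second gives (17). □

COROLLARY 1. *For all $\mathbf x$ and $A$,*

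$$\Gamma(\mathbf x,A)\ge E_{\mathbf x}\Phi_A(\boldsymbol\theta)-C\sqrt\eta\,L. \tag{19}$$

*If $A=J\cup\{b\}$ with $|J|=M-1$, then*

$$\Gamma(\mathbf x,A)\le C\eta+\sum_{a\notin A}\Big[2\sum_{j\in J}E_{\mathbf x}(\theta_a-\theta_j)^++\min\big\{E_{\mathbf x}(\theta_a-\theta_b)^+,\ P(\kappa_a>G_b)\big\}\Big]. \tag{20}$$

PROOF. Since $\delta\ge0$, (19) is immediate from Lemma 3.

For $a\notin A$, the set $J\cup\{a\}$ has $M$ members, so $(\kappa_a-\kappa_{(M)})^+\le\sum_{j\in J}(\kappa_a-\kappa_j)^+$. By Lemma 2 and independence, $E(\kappa_a-\kappa_j)^+\le E_{\mathbf x}(\theta_a-\theta_j)^+$.

Next let $i\in A$. Only $M-1$ other bandits belong to $A$, so $m_i\le\max_{a\notin A}\kappa_a$. Hence $\delta(x_i,m_i)\le\sum_{a\notin A}\delta(x_i,\kappa_a)$. Finally, $E\delta(x_i,\kappa_a)$ is at most $P(\kappa_a>G_i)$. By Lemma 2 and Jensen's inequality, it is also at most

$$E(\kappa_a-r_i)^+\le E_{\mathbf x}(\theta_a-r_i)^+\le E_{\mathbf x}(\theta_a-\theta_i)^+.$$

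Substitution in (16) gives (20). □

**3. An index policy based on a deferred allocation of bandits to machines.** In this section we construct a policy $\pi_0$, which uses only Gittins indices and sample means, with the following property.

THEOREM 1 (Bounded loss). *Under (2), for all $0<\alpha\le1/4$,*

$$R^{OPT}(\mathbf k)-R^{\pi_0}(\mathbf k)\le W(\mathbf k)-R^{\pi_0}(\mathbf k)\le C.$$

The policy proceeds in *rounds*. A round has an integer *size* $T\ge2$ and a set $J$ of $M-1$ *leaders*, both known when it begins. The other bandits are *challengers*. Write

$$s(n)=(2n^{-1}\log T)^{1/2},\qquad \varepsilon=\varepsilon_T=s(T).$$

At any point in the round, let $n_a$ be the smaller of $T$ and the number of plays of bandit $a$ so far in this round. Let $\bar Y_a$ be the average of its first $n_a$ observations in this round. Put

$$\ell_a=\bar Y_a-s(n_a),\qquad u_a=\min\{G_a,\ \bar Y_a+2s(n_a)\},\qquad \lambda=\min_{j\in J}\ell_j,$$

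where $G_a$ is the current Gittins index, based on all the data. When $n_a=0$ we take $\ell_a=-\infty$ and $u_a=G_a$. A challenger $a$ is *full* if $n_a=T$. It is *open* if it is not full and $u_a>\lambda$. The round runs as follows.

(i) While there is an open challenger, play all the leaders together with an open challenger of largest $u_a$.

(ii) When no challenger is open, end the round. Its *output* $J'$ consists of the $M-1$ bandits of largest $\ell_a$ among the leaders and the full challengers.

Ties are broken by any fixed rule. A round lasts at least one epoch and at most $BT$.

The *procedure started from* $(T_0,J_0)$ runs rounds of sizes $T_0,2T_0,4T_0,\ldots$. The first has leaders $J_0$, and each later round takes the preceding output as its leaders. The last round is the first of size at least $\eta^{-4/5}$. Each member of its output then receives a machine for ever, and the other bandits share the remaining machine under a Gittins index policy. Policy $\pi_0$ is this procedure started at time zero, with $T_0=2$ and any $J_0$.

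The cap $G_a$ in the definition of $u_a$ keeps a test from sampling a poor bandit for longer than its index justifies. As a result, the main contribution of a round to (10) arises only when three of the means are close together. This is rare enough for the contributions to be summable.

We measure the quality of a possibly random set $J$ of leaders by

$$D(J)=\Big(\max_{a\notin J}\theta_a-\min_{j\in J}\theta_j\Big)^+,\qquad q_T(J)=E\big[D(J)\,\mathbf 1\{D(J)>4\varepsilon_T\}\big].$$

Fix a round. Let $\mathcal E$ be the event that, for every $a$ and $1\le n\le T$, the first $n$ observations of $a$ not used before the round have an average within $s(n)$ of $\theta_a$. It does not matter whether the round actually takes these observations. Given the past and $F_a$, they are independent with law $F_a$, so

$$P(\mathcal E^c)\le2BT^{-3}. \tag{21}$$

Put $p_t=P(\mathcal E^c\mid\mathcal H_t)$. If $n_a\ge1$, the quantities $\{\theta_a-\bar Y_a-s(n_a)\}^+$ and $(\ell_a-\theta_a)^+$ are at most 1 and vanish on $\mathcal E$. Their posterior expectations are thus at most $p_t$. By Lemma 2, the same holds with $\kappa_a$ in place of $\theta_a$. Recall that $\kappa_a\le G_a$ and $s(n_a)\ge\varepsilon$. At any epoch $t$ during the round or at its end, we therefore have, conditionally on $\mathcal H_t$,

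$$P(\kappa_a>u_a)\le p_t/\varepsilon,\qquad E(\kappa_a-u_a)^+\le p_t,\qquad E(\ell_a-\kappa_a)^+\le E(\ell_a-\theta_a)^+\le p_t. \tag{22}$$

These bounds are trivial when $n_a=0$.

LEMMA 4. *For a round of size $T$ with leaders $J$,*

$$E\sum_{t\text{ in the round}}\Gamma\{\mathbf X(t),A_t\}\le C\big\{Tq_T(J)+T^{-1/2}(\log T)^{5/2}+\eta T\big\}.$$

PROOF. Write $\theta_*=\min_{j\in J}\theta_j$ and $D=D(J)$. Let $\nu_b\le T$ be the total number of plays of challenger $b$ in the round.

Suppose that challenger $b$ is played at epoch $t$ and that $a$ is another challenger. If $a$ is not full, then $u_a\le u_b\le G_b$, whether or not $a$ is open. By (22), the minimum in (20) is then at most $p_t/\varepsilon$. If $a$ is full, we use the other term of the minimum, together with

$$(\theta_a-\theta_b)^+\le(\theta_a-\theta_*)^++(\theta_*-\theta_b)^+.$$

Whether $t$ lies in the round, which challenger is played and which are full are all determined by $\mathcal H_t$. We may therefore sum (20) over the round and remove the conditioning. By (21), the terms $p_t/\varepsilon$ contribute at most $CT\,P(\mathcal E^c)/\varepsilon\le CT^{-3/2}$. The expectation in the lemma is thus at most $C(\eta T+T^{-3/2}+EQ)$, where

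$$Q=\sum_{a,b\notin J,\ a\ne b}\nu_b\big[(\theta_a-\theta_*)^++\mathbf 1\{\nu_a=T\}(\theta_*-\theta_b)^+\big].$$

Since $Q\le CT$, the event $\mathcal E^c$ contributes at most $CT^{-2}$ to $EQ$. From now on, suppose that $\mathcal E$ holds.

If $b$ is played when $n_b=n\ge1$, then every leader has $n_j\ge n$, and so

$$\theta_b+3s(n)\ge u_b>\lambda\ge\theta_*-2s(n).$$

This has two consequences:

$$\nu_b\le\frac{C\log T}{(\theta_*-\theta_b)^2}\quad\text{if }\theta_b<\theta_*, \tag{23}$$

$$\theta_*-\theta_a<5s(T-1)\le8\varepsilon\quad\text{if }\nu_a=T. \tag{24}$$

Suppose first that $D>4\varepsilon$. From (23) and $\nu_b\le T$,

$$\nu_b(\theta_*-\theta_b)^+\le C(T\log T)^{1/2}\le CT\varepsilon\le CTD.$$

Also $(\theta_a-\theta_*)^+\le D$. Hence $Q\le CTD$, and this case contributes at most $CTq_T(J)$.

Suppose instead that $D\le4\varepsilon$. By (24), a summand of $Q$ vanishes unless $|\theta_a-\theta_*|\le8\varepsilon$. Furthermore,

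$$\nu_b\le\frac{C\log T}{(|\theta_b-\theta_*|+\varepsilon)^2}.$$

This follows from (23) if $\theta_b<\theta_*-\varepsilon$. Otherwise it follows from $|\theta_b-\theta_*|\le4\varepsilon$ and $\nu_b\le T=2\varepsilon^{-2}\log T$. Since $\theta_*$ is the mean of some leader, we conclude that in this case

$$Q\le C\log T\sum_{j,a,b\text{ distinct}}\frac{\mathbf 1\{|\theta_a-\theta_j|\le8\varepsilon\}}{|\theta_b-\theta_j|+\varepsilon}.$$

The sum is over all ordered triples of bandits, so the right side does not depend on the policy. Condition on $\theta_j$ and use prior independence and (2). The expectation of the right side is at most

$$C\varepsilon\log T\,\log(1+1/\varepsilon)\le CT^{-1/2}(\log T)^{5/2}.\qquad\square$$

The next lemma shows that a round produces good leaders whatever leaders it began with.

LEMMA 5. *Let $J'$ be the output of a round of size $T$.*

(i) *$q_{2T}(J')\le C(T^{-3}+\eta L^2)$.*

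(ii) *If the permanent allocation based on $J'$ is made at the end of the round, then all subsequent epochs together contribute at most $C\eta^{-1}\varepsilon_T^3$ to (10).*

PROOF. All quantities are evaluated at the end of the round. Let $\lambda'=\min_{j\in J'}\ell_j$, so that $\lambda'\ge\lambda$. On $\mathcal E$ we have $\theta_j\ge\lambda'$ for every $j\in J'$.

Call $a\notin J'$ a *survivor* if $u_a>\lambda'$. A challenger which is not full has $u_a\le\lambda$, so a survivor is a former leader or a full challenger. If there is a survivor, there are at least $M$ bandits of these two kinds. Some challenger is then full, so the round lasted at least $T$ epochs and all these bandits have $n_a=T$. A survivor $a$ has $\ell_a\le\lambda'$, and hence

$$u_a\le\lambda'+3\varepsilon,\qquad\text{and on }\mathcal E,\quad \lambda'-3\varepsilon\le\theta_a\le\lambda'+2\varepsilon. \tag{25}$$

If there is a survivor and $\mathcal E$ holds, the member of $J'$ with $\ell_j=\lambda'$ also has its mean in this interval.

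(i) Note that $4\varepsilon_{2T}\ge2\varepsilon_T$. On $\mathcal E$, if $D(J')>2\varepsilon_T$, then by (25) the maximum defining $D(J')$ is not attained by a survivor. Therefore

$$q_{2T}(J')\le P(\mathcal E^c)+E\sum_{a,j}(\theta_a-\theta_j)^+,$$

where the sum is over $j\in J'$ and those $a\notin J'$ which are not survivors. These pairs are determined by the history, and each has $u_a\le\lambda'\le\ell_j$. Let $\mathbf x$ be the final state and $p$ the final value of $p_t$. By (22), $E_{\mathbf x}(\kappa_a-\theta_j)^+\le2p$. Applying (13) to bandit $a$ with $m=\theta_j$, we obtain

$$E_{\mathbf x}(\theta_a-\theta_j)^+\le2p+C\eta L\,E_{\mathbf x}\frac1{|\theta_a-\theta_j|+\sqrt\eta}.$$

Sum the right side over all pairs $a\ne j$ and take expectations. By (2), the prior expectation of the last fraction is at most $CL$. With (21), this proves (i).

(ii) By Lemma 1(ii), the reward of the permanent allocation from state $\mathbf x$ falls short of $W(\mathbf x)$ by

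$$\eta^{-1}E\Big\{S(\boldsymbol\kappa)-\sum_{j\in J'}\kappa_j-\max_{a\notin J'}\kappa_a\Big\}. \tag{26}$$

By (10), applied from state $\mathbf x$, it suffices to bound the expectation of (26).

Let $\kappa^{[2]}$ be the second largest $\kappa_a$ with $a\notin J'$. A set attaining $S(\boldsymbol\kappa)$ can be chosen to contain the largest. Its other members are obtained from $J'$ by at most $M-1$ exchanges. The expression in braces is therefore at most $M(\kappa^{[2]}-\min_{j\in J'}\kappa_j)^+$. By (25),

$$\Big(\kappa^{[2]}-\min_{j\in J'}\kappa_j\Big)^+\le\sum_{a\notin J'}(\kappa_a-u_a)^++\sum_{j\in J'}(\ell_j-\kappa_j)^++3\varepsilon\,\mathbf 1\{\text{at least two survivors}\}.$$

By (21) and (22), the two sums have expectation at most $CT^{-3}$. If there are two survivors and $\mathcal E$ holds, then three of the means lie in an interval of length $5\varepsilon$. By (2), this has probability at most $C\varepsilon^2$. Since $T^{-3}\le C\varepsilon^3$, the result follows. □

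LEMMA 6. *Suppose that the procedure is started at a fixed epoch from $(T_0,J_0)$, where $2\le T_0\le2\eta^{-4/5}$ and $J_0$ may depend on the history. The epochs from then on contribute at most*

$$C\big\{T_0\,q_{T_0}(J_0)+T_0^{-1/2}(\log T_0)^{5/2}+\eta^{1/5}L^2\big\}$$

*to (10).*

PROOF. Since $\Gamma\ge0$, we may ignore discounting during the rounds. Lemma 4 bounds the contribution of the first round. By Lemmas 4 and 5(i), a later round of size $T$ contributes at most

$$C\{T^{-1/2}(\log T)^{5/2}+T\eta L^2\}.$$

The sizes double and do not exceed $2\eta^{-4/5}$, so these contributions have a sum of the stated order. The last size lies between $\eta^{-4/5}$ and $2\eta^{-4/5}$. By Lemma 5(ii), the permanent allocation therefore contributes at most $C\eta^{1/5}L^{3/2}$. □

Theorem 1 follows from Lemma 1(i) and Lemma 6 with $T_0=2$, since $q_2\le1$ and $\eta^{1/5}L^2$ is bounded.

*Comment.* The idea of confining experimentation to one machine appears in Anantharam, Varaiya and Walrand (1987) and Komiyama, Honda and Nakagawa (2015). Elimination in rounds of geometrically increasing size is familiar from Auer and Ortner (2010). The reading of the Gittins index as an upper confidence bound is due to Chang and Lai (1987); see also Russo (2021). The proof above needs no asymptotic formula for the index. The cost of learning is already contained in $W$ and never has to be evaluated, which is why no parametric form is required of the $F_b$.

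**4. Vanishing loss and the optimal reward.** We now improve the first few decisions. For an integer $h\ge2$, let

$$c_h(\alpha)=\min_\pi E_\pi\sum_{t<h}\beta^t\,\Gamma\{\mathbf X(t),A_t\}. \tag{27}$$

By (9), a minimizing policy is one which solves the $h$-step dynamic program with terminal reward $W$.

Policy $\pi_h$ follows such a solution for $h$ epochs. Let $N_b$ be the number of plays of bandit $b$ in that time and $\bar Y_b$ the average of the resulting observations. Give $b$ the score $\bar Y_b-(2N_b^{-1}\log h)^{1/2}$, or $-\infty$ if $N_b=0$. The policy then starts the procedure of Section 3 with $T_0=\lceil h^{1/3}\rceil$, taking for $J_0$ the $M-1$ bandits of highest score.

THEOREM 2 (Vanishing loss). *Under (2), if $2\le h\le\alpha^{-1/2}$, then*

$$R^{OPT}(\mathbf k)-R^{\pi_h}(\mathbf k)\le Ch^{-1/7}.$$

*In particular, the choice $h=\lfloor\alpha^{-1/2}\rfloor$ gives a loss of $O(\alpha^{1/14})$.*

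PROOF. We shall show that

$$c_h(\alpha)\le W(\mathbf k)-R^{OPT}(\mathbf k)\le W(\mathbf k)-R^{\pi_h}(\mathbf k)\le c_h(\alpha)+Ch^{-1/7}. \tag{28}$$

The first inequality follows from (10) and $\Gamma\ge0$, and the second is clear.

For the third, we show that an optimal opening must have gone a long way towards identifying the best $M-1$ bandits. The first inequality and Theorem 1 give $c_h(\alpha)\le C$. For $t<h$ we have $\beta^t\ge e^{-1}$. Also $h\sqrt\eta\le1$, which implies $h\sqrt\eta L\le2\log h+1$. Hence (19) gives

$$E_{\pi_h}\sum_{t<h}\Phi_{A_t}(\boldsymbol\theta)\le C\log h. \tag{29}$$

Let $J^*$ consist of the $M-1$ bandits of largest mean, and put $\Delta=\theta_{(M-1)}-\theta_{(M)}$. By (2), $P(\Delta\le3\varepsilon_h)\le C\varepsilon_h$.

If $\Delta>3\varepsilon_h$ and some $b\in J^*$ has $N_b<h/2$, then the sum in (29) exceeds $h\varepsilon_h$. By Markov's inequality, this has probability at most $C(\log h)/(h\varepsilon_h)\le C\varepsilon_h$.

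Suppose that neither of these events occurs. Suppose also that the event $\mathcal E$ of Section 3 holds, with $T=h$ and observations counted from time zero. Every member of $J^*$ then has a score of at least $\theta_{(M-1)}-2\sqrt2\,\varepsilon_h>\theta_{(M)}$. Every other bandit has a score of at most $\theta_{(M)}$. Thus $J_0=J^*$ and $D(J_0)=0$. Using (21), we deduce that

$$q_{T_0}(J_0)\le P(J_0\ne J^*)\le Ch^{-1/2}(\log h)^{1/2}.$$

By Lemma 6, the epochs from $h$ on contribute at most $C\{h^{-1/6}(\log h)^{5/2}+\eta^{1/5}L^2\}$ to (10). Since $\eta\le h^{-2}$, this is at most $Ch^{-1/7}$, which proves (28). □

We next pass to the limit in (27). Let $\bar\theta_b(t)$ be the essential supremum of $\theta_b$ under its posterior at epoch $t$. Define the undiscounted quantities

$$c_h=\min_\pi E_\pi\sum_{t<h}\Big[\sum_{a\notin A_t}(\theta_a-\theta_{(M)})^++\sum_{b\in A_t}(\theta_{(M)}-\theta_b)\mathbf 1\{\theta_{(M)}>\bar\theta_b(t)\}\Big],\qquad c=\sup_hc_h. \tag{30}$$

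The first sum charges for leaving one of the best $M-1$ bandits idle. The second charges for playing a bandit whose posterior lies wholly below $\theta_{(M)}$. It vanishes for Bernoulli bandits with beta priors, since then $\bar\theta_b(t)=1$. Both sums are nonnegative, so $c_h$ increases to $c$.

THEOREM 3 (The optimal reward up to $o(1)$). *Under (2), $c\le C$ and $c-c_h\le Ch^{-1/7}$ for $h\ge2$. As $\alpha\to0$ with the priors fixed,*

$$R^{OPT}(\mathbf k)=\sum_{I:\,|I|>d}(-1)^{|I|-d-1}\binom{|I|-2}{d-1}V(I)-c+o(1), \tag{31}$$

*where $d=B-M$, the sum is over sets of bandits, and $V(I)$ is the optimal single machine reward from $I$ at discount rate $\alpha$. If all the prior densities are positive on a common interval, then $c>0$.*

PROOF. We first show that the sum in (31) is $W(\mathbf k)$. On the nonnegative integers, the second forward difference of $(n-d)^+$ is the indicator of $n=d-1$. Newton's expansion therefore gives

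$$(n-d)^+=\sum_{i>d}w_i\binom ni,\qquad w_i=(-1)^{i-d-1}\binom{i-2}{d-1}.$$

Taking $n=B$ shows that $\sum_{|I|>d}w_{|I|}=M$. Now take $n=\#\{b:z_b\le y\}$. Then

$$\min(M,B-n)=M-(n-d)^+=\sum_{|I|>d}w_{|I|}\mathbf 1\Big\{\max_{b\in I}z_b>y\Big\}.$$

Integrating over $y$, and using (8), (9) and Lemma 1(ii), gives the claim.

We next show that $c_h(\alpha)\to c_h$ for each fixed $h$. Let $\gamma(\mathbf x,A)$ be the posterior expectation of the bracket in (30). For a deterministic vector $\mathbf n$, let $\mathbf X[\mathbf n]$ be the state after $n_b$ observations on each bandit $b$. In this state $\bar\theta_b$ is independent of $\theta_a$ for $a\ne b$, so $P(\theta_a=\bar\theta_b)=0$ by (2). Almost surely, therefore, $\mathbf x=\mathbf X[\mathbf n]$ is such that no posterior law of $\theta_a$ has an atom at any $\bar\theta_b$ with $b\ne a$. Fix such an $\mathbf x$, a set $A$ and $b\in A$.

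By Lemma 2, each $\kappa_a$ and $\kappa_a'$ converges in law to $\theta_a$ as $\alpha\to0$. Hence $m_b$ converges in law to $\mu_b$, the $M$th largest of the $\theta_a$ with $a\ne b$. The law of $\mu_b$ has no atom at $\bar\theta_b$.

For $m\ge\bar\theta_b$, Lemma 2 gives $E(\kappa_b'-m)^+=0$, so $\delta(x_b,m)=m-r_b$ by (15). For $m<\bar\theta_b$, the expectation $E(\kappa_b'-m)^+$ has a positive limit, so $\delta(x_b,\cdot)$ vanishes on $[0,m]$ for all small $\alpha$. Since $0\le\delta\le1$ on $[0,1]$, it follows that

$$E\delta(x_b,m_b)\to E_{\mathbf x}\big[(\mu_b-r_b)\mathbf 1\{\mu_b>\bar\theta_b\}\big]=E_{\mathbf x}\big[(\theta_{(M)}-\theta_b)\mathbf 1\{\theta_{(M)}>\bar\theta_b\}\big].$$

For the equality, note that $\theta_b$ is independent of $\mu_b$, that the two events coincide almost surely, and that $\mu_b=\theta_{(M)}$ on them. Lemma 3 now shows that $\Gamma(\mathbf x,A)\to\gamma(\mathbf x,A)$, and also that $\Gamma\le C$.

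Under any policy, the state at an epoch $t<h$ is $\mathbf X[\mathbf n]$ for some $\mathbf n\in\{0,\ldots,h\}^B$. Consequently,

$$|c_h(\alpha)-c_h|\le\sum_{t<h}\ \sum_{\mathbf n\in\{0,\ldots,h\}^B}\ \sum_AE\big|\beta^t\Gamma(\mathbf X[\mathbf n],A)-\gamma(\mathbf X[\mathbf n],A)\big|\to0$$

by bounded convergence.

By (28), every limit point of $W(\mathbf k)-R^{OPT}(\mathbf k)$ lies in $[c_h,c_h+Ch^{-1/7}]$ for every $h\ge2$. By Theorem 1, it is also at most $C$. Letting $h\to\infty$ proves (31) and the bounds on $c$.

Finally, suppose the densities are positive on a common interval. Any bandit left idle at time zero has the strictly largest mean with positive probability. Since $M\ge2$, this gives $c\ge c_1>0$. □

*Comment.* Unlike $\pi_0$, the policy $\pi_h$ requires a computation involving all the bandits jointly. For Bernoulli bandits it has at most $(h+1)^{2B}$ states. For a prescribed loss this number does not grow as $\alpha\to0$, although it is exponential in $B$. We make no claim that the exponent $1/7$ is best possible.

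**5. The Gittins index policy on parallel machines.** Let $\pi_G$ be any policy which plays $M$ bandits of largest Gittins index at each epoch. For finite irreducible bandits of a single type, Glazebrook and Wilkinson (2000, Theorem 3) show that its loss is $O(\alpha)$. For the Bernoulli bandits which those models are meant to approximate, its loss is not even bounded.

THEOREM 4. *Let $2\le M<B$ and let all the bandits be Bernoulli with uniform priors. There is a constant $c'>0$, depending only on $B$, such that for all sufficiently small $\alpha$,*

$$R^{OPT}(\mathbf k)-R^{\pi_G}(\mathbf k)\ge c'\log(1/\alpha).$$

Kelly (1981) showed that as $\alpha\to0$ the index comes to prefer the bandit with the fewest failures. We show that a weak form of this preference lasts for a time of order $L$. During that time it keeps the best bandit idle for a positive fraction of the epochs.

PROOF. After $n$ observations with $f$ failures, the posterior density is $\rho(z)=(n+1)\binom nf z^{n-f}(1-z)^f$. It is at most $n+1$ everywhere, and

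$$2^{-n}(1-z)^f\le\rho(z)\le4^n(1-z)^f,\qquad 1/2\le z\le1. \tag{32}$$

Write $\psi(m)=E_x(\theta-m)^+$, which is nonincreasing in $m$. Then

$$\eta(G-r)\le\psi(G)\le C(n+1)\eta L^2. \tag{33}$$

The lower bound follows from (7) and Lemma 2; compare Gutin and Farias (2016). The upper bound follows from (13) with $m=G$.

Put $\omega=1/(2B)$ and choose $\xi\in(0,1/8]$ with $\xi^{-\omega/4}\ge16$. Let $T=\lfloor\sigma L\rfloor$, where $\sigma>0$. For $n\le T$, (32) gives

$$\psi(1-\xi)\ge\frac{2^{-n}\xi^{f+2}}{(f+1)(f+2)}\ge e^{-C(T+1)}.$$

Choose $\sigma$, depending only on $B$, so small that this is at least $\sqrt\eta$ for all small $\alpha$. Comparison with (33) then shows that, for small $\alpha$, every state with $n\le T$ has $G>1-\xi$.

Let $f_b(n)$ be the number of failures in the first $n$ observations on bandit $b$. Consider the event $\mathcal D$ that

$$\theta_1\in\Big[\frac12+\frac\omega{32},\ \frac12+\frac\omega{16}\Big],\qquad \theta_b\in\Big[\frac12-\frac\omega{16},\ \frac12\Big]\quad(b\ne1),$$

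and that $|f_b(n)-n/2|\le\omega T/8$ for all $b$ and all $n\le T$. By Hoeffding's inequality and a union bound, $P(\mathcal D)\ge1/C$ for small $\alpha$.

Suppose that $\mathcal D$ holds and that, at some epoch $t<T$, bandit $b$ has been played at least $\omega T$ times more than bandit $a$. Then $b$ has at least $\omega T/4$ more failures than $a$. Its proportion of successes is at most $5/8$, so $r_b\le5/8$. Since $G_b>7/8$, (33) gives $\psi_b(G_b)\ge\eta/4$. By (32), on $[1-\xi,1)$ we have

$$\rho_a/\rho_b\ge8^{-T}\xi^{-\omega T/4}\ge2^T.$$

Hence, for small $\alpha$,

$$\psi_a(G_b)\ge2^T\eta/4>C(T+1)\eta L^2\ge\psi_a(G_a).$$

Thus $G_a>G_b$, and $\pi_G$ cannot play $b$ at this epoch without also playing $a$.

It follows that on $\mathcal D$ the numbers of plays of any two bandits in the first $T$ epochs differ by at most $\omega T+1$. Their average is $MT/B$. Bandit 1 is therefore idle for at least

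$$T-MT/B-\omega T-1\ge\omega T-1$$

of these epochs. At each of them $\Phi_{A_t}(\boldsymbol\theta)\ge\theta_1-\theta_{(M)}\ge\omega/32$, because $M\ge2$. From (10), Lemma 1(i) and (19), for small $\alpha$,

$$W(\mathbf k)-R^{\pi_G}(\mathbf k)\ge\beta^T\big\{P(\mathcal D)(\omega T-1)\omega/32-CT\sqrt\eta\,L\big\}\ge L/C.$$

By Theorem 1, $W(\mathbf k)-R^{OPT}(\mathbf k)\le C$, and the result follows. □
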